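# Linear Program Performance Bounds of Polylogarithmic Size for Re-entrant Lines in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give linear programs that bracket the mean number of customers in a Markovian re-entrant line under a buffer priority policy. They take as input a constant $B$ bounding the cost of emptying the network, and their values converge to the exact mean. Any feasible point of the Morrison–Kumar upper bound program supplies such a constant. Suppose further that the critical fluid model collapses onto the lowest priority bottleneck buffers, and that the associated reflection problem is completely-S and stable. Then, for loads $\rho$ near one, $B$ can be taken polynomial in $1/(1-\rho)$, and programs of size $O\big(\log^{4L}\frac{2}{(1-\rho)\epsilon}\big)$ leave an additive gap of at most $\epsilon$. Here $L$ is the number of buffers, and the implied constant depends on the routing, service rates and policy. Any number of stations may be bottlenecks. For the first buffer first served and last buffer first served policies, the result holds for every line and every $\rho<1$.

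**Keywords:** Queueing networks, performance evaluation, linear programming, heavy traffic.

## 1 Introduction

In [2, 3] quadratic test functions are used to bound network performance by linear programming, and in [4] the bounds are made functions of the load $\rho$. Morrison and Kumar [1, Theorem 4.1] sharpened them by allowing one quadratic on each face of the state space. Piecewise linear test functions are treated in [5]. The size of these programs does not depend on $\rho$, but nothing forces the two bounds to be close. The functional bounds in Example 9.1 of [1], for instance, differ by about $1.11/(1-\rho)$ in heavy traffic.

Convergent approximations are obtained in [6] by adding basis functions, and in [7, 8, 9] from a Lyapunov function or moment bound and a finite part of the state space. To our knowledge, the resulting guarantees all require work at least polynomial in $1/(1-\rho)$. A truncation cannot avoid this, since the mean population is itself at least of that order. Logarithmic dependence is known for chains with one unbounded coordinate [10]. Brownian models [11, 12, 13, 14] handle several bottlenecks, but describe only the leading term as $\rho\to1$.

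In this paper we replace the quadratics on faces by polynomials of degree $n$ on the cells of a geometric grid. Theorem 4.1 below shows the following.

- Given a constant $B$ bounding the cost of emptying the network, the programs yield valid bounds that converge to the exact mean. This covers every network for which the upper bound program of [1] is feasible.
- Under two heavy traffic conditions, (C1) and (C2) of Section 4, and for $\rho$ near one, programs of size $(cn^4)^L$ leave a gap of at most $e^{-n}$. It suffices that $n$ exceed a constant and $\ln(B/(1-\rho))$, and $B$ can be taken polynomial in $1/(1-\rho)$.

For a fixed line satisfying these conditions, the size is thus polylogarithmic in both the accuracy and the distance to capacity. We know of no earlier guarantee of this kind for networks with several bottlenecks.

The main step is to show that the differential cost is extremely smooth in the bottleneck coordinates. For this we extract a binomial component from the queue length, a device from local limit theory [15]. Geometric grids with high degree are borrowed from the $hp$ finite element method [16]. Conditions like (C1) and (C2) are standard in [12, 13, 14, 17], although we use no diffusion limit.

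## 2 Description of queueing network

The model is that of [1]. Customers arrive at rate $\lambda>0$ and visit buffers $1,\dots,L$ in order. Buffer $i$ is served at station $\sigma(i)$ at exponential rate $\mu_i$, and we write $i\in\sigma$ if $\sigma(i)=\sigma$. A preemptive buffer priority policy is fixed. In state $x\in Z_+^L$, set $u_i(x)=1$ if $i$ is the highest priority nonempty buffer at its station, and $u_i(x)=0$ otherwise. Write $|x|=\sum_i|x_i|$.

The service rates are fixed and $\lambda$ varies. Put
$$\lambda^*=\Big(\max_\sigma\sum_{i\in\sigma}1/\mu_i\Big)^{-1},\qquad \rho=\lambda/\lambda^*,\qquad \delta=1-\rho>0 .$$
Stations attaining the maximum are *bottlenecks*.

Choose the time unit so that $\lambda^*+\sum_i\mu_i=1/2$. The uniformized chain $x(t)$ is driven by independent *events*: event $0$ with probability $\lambda$, event $i$ with probability $\mu_i$, and a null event otherwise. Let $v_0=e_1$ and $v_i=e_{i+1}-e_i$, with $e_{L+1}=0$. Event $0$ adds $v_0$ to the state, and event $i$ adds $u_i(x)v_i$. With $q_0=\lambda$ and $q_i(x)=\mu_iu_i(x)$, the drift of a function $f$ is
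$$\mathcal Af(x)=\sum_{a=0}^Lq_a(x)\,[f(x+v_a)-f(x)].\tag{1}$$
The $q_a(x)$ depend only on which coordinates of $x$ vanish.

A *fluid solution* is a Lipschitz path $z\ge0$ on a time interval, with flows $d_0=\lambda$ and $d_i\ge0$, such that almost everywhere:

- $\dot z_i=d_{i-1}-d_i$ for every buffer, and $\sum_{i\in\sigma}d_i/\mu_i\le1$ for every station;
- if $z_i>0$, then $\sum_j d_j/\mu_j=1$, the sum being over buffers at $\sigma(i)$ with priority at least that of $i$.

The fluid model is *stable* if, for some $T$, all solutions vanish for $t\ge T|z(0)|$.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on the routing, the service rates and the policy. They may change from line to line.

## 3 The average cost inequality on a box

Let $\tau=\min\{t\ge1:x(t)=0\}$. Our programs use a number $B\ge1$ such that
$$E_x\sum_{t<\tau}|x(t)|\le B|x|^2\quad\text{for all }x\ne0.\tag{2}$$
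Then $E_x\tau\le B|x|^2$ for $x\neq0$, and $E_0\tau\le1+B$. By the renewal reward theorem, $\frac1T\sum_{t<T}E|x(t)|$ converges, from every initial state, to a number $J^*\le B$. This is the quantity to be bounded.

For an integer $N$, let
$$\mathcal X=\{0,\dots,N-1\}^L,\qquad\partial=\{0,\dots,N\}^L\setminus\mathcal X,\qquad G=(BLN)^2 .$$
Let $\zeta$ be the hitting time of $\partial$. Bounding the cost outside a finite set, as we do next, is the usual idea behind truncation bounds [8, 9].

**Lemma 3.1.** *Assume (2), and let $W(0)=0$.*

*(i) If $\mathcal AW+|x|\le J$ on $\mathcal X$ and $W\ge G$ on $\partial$, then $J\ge J^*$.*

*(ii) If $\mathcal AW+|x|\ge J$ on $\mathcal X$ and $W\le -G$ on $\partial$, then $J\le J^*$.*

**Proof:** The function $h^*(x)=E_x\sum_{t<\tau}(|x(t)|-J^*)$ satisfies $h^*(0)=0$, $\mathcal Ah^*+|x|=J^*$ and $|h^*(x)|\le B^2|x|^2$. In case (i), $W-h^*$ vanishes at $0$, is nonnegative on $\partial$, and has drift at most $J-J^*$ on $\mathcal X$. Stopping at $\tau\wedge\zeta$ gives $0\le(J-J^*)E_0(\tau\wedge\zeta)$. Case (ii) is symmetric. □

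Both systems can be solved with equality. Let $p=P_0(\zeta<\tau)$. On $\mathcal X$ define
$$h^\pm(x)=E_x\Big[\sum_{t<\tau\wedge\zeta}(|x(t)|-J^\pm)\pm G\,1\{\zeta<\tau\}\Big],$$
with $J^\pm$ chosen so that $h^\pm(0)=0$. Put $h^\pm=\pm G$ on $\partial$. Then
$$\mathcal Ah^\pm+|x|=J^\pm\ \text{ on }\mathcal X,\qquad J^+-J^-\le2Gp.\tag{3}$$
Moreover $|J^\pm|$ and $\|h^\pm\|_\infty$ are bounded by a fixed polynomial in $B$, $L$ and $N$.

The next lemma, proved in Appendix A.1, obtains $B$ from the programs of [1].

**Lemma 3.2.** *(i) Suppose $0\le W_0\le\beta(1+|x|)^2$ and $\mathcal AW_0+|x|\le\beta$ on $Z_+^L$, with $\beta\ge1$. Then (2) holds with a $B$ computable from $\beta$ and the service rates.*

*(ii) Suppose such a $W_0$ exists with $\beta=\beta_0/\delta$ for every $\delta\le\delta_0$, where $\beta_0\ge 1$ and $\delta_0\le1/2$. Then, for these $\delta$, (2) holds with $B=\delta^{-C}$. The exponent is computable from $\beta_0$, $\delta_0$ and the service rates.*

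After adding a constant, any feasible point of the upper bound program in [1, Theorem 4.1] satisfies (i). A functional upper bound from [1, Section 9] with a simple pole at $\rho=1$ satisfies (ii).

## 4 Buffer priority policies

Fix an integer $n\ge\max(5,\ln(1/\delta))$ and put $N=\lceil n^3/\delta\rceil$. Starting from $g_0=0$, and writing $s_k=\min(g_k,N-g_k)$, define breakpoints by
$$g_{k+1}=\begin{cases}g_k+1,&s_k<n^4,\\ g_k+\lfloor s_k/n^2\rfloor,&s_k\ge n^4,\end{cases}\tag{4}$$
until $N$ is reached. The sets $\{g_k,\dots,g_{k+1}-1\}$ and $\{N\}$ partition $\{0,\dots,N\}$. Each is either a singleton or a *long* interval with at least $n^2$ points.

A *cell* is a product of $L$ of these sets. On each cell we let $W$ be a separate polynomial, of degree at most $n$ in each coordinate whose interval is long.

Split each long interval into its first point, its last point, and the rest. Products of the resulting sets are *subcells*. On a subcell of $\mathcal X$ the $q_a$ are constant, and each possible successor $x+v_a$ stays in a single cell. Hence $\mathcal AW+|x|$ is a polynomial there, again of degree at most $n$ in each coordinate.

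On a cell or subcell, rescale each nonconstant coordinate to $t_i\in[0,1]$. Expand a polynomial $f$ in the Bernstein basis $\prod_i\binom n{k_i}t_i^{k_i}(1-t_i)^{n-k_i}$. Write $f\succeq0$ if all its coefficients are nonnegative. This is a finite set of linear constraints, and it implies $f\ge0$.

Let $\overline J_n$ be the value of the linear program
$$\text{Min }J$$
subject to $W(0)=0$ and
$$J-|x|-\mathcal AW\succeq0\ \text{ on each subcell of }\mathcal X,\qquad W-G\succeq0\ \text{ on each cell of }\partial.\tag{5}$$
Let $\underline J_n$ be the value of
$$\text{Max }J$$
subject to $W(0)=0$ and
$$|x|+\mathcal AW-J\succeq0\ \text{ on each subcell of }\mathcal X,\qquad -W-G\succeq0\ \text{ on each cell of }\partial.\tag{6}$$
An infeasible program has value $+\infty$ or $-\infty$, respectively.

We now state the heavy traffic conditions. Let $\ell_1<\dots<\ell_k$ be the lowest priority buffers of the $k$ bottleneck stations. Write $\mathcal L$ for this set, $H$ for its complement, and $x_H$ for the coordinates in $H$. Let $\Psi_{pq}$ be the mean work still to be done at station $\sigma(\ell_p)$ on a customer in buffer $\ell_q$:
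$$\Psi_{pq}=\sum_{j\ge\ell_q,\ j\in\sigma(\ell_p)}1/\mu_j .$$
A matrix is *completely-S* if each principal submatrix maps some positive vector to a positive vector.

**(C1)** There is a $T$ such that, at $\lambda=\lambda^*$, every fluid solution has $z_H(t)=0$ for $t\ge T|z_H(0)|$.

**(C2)** The matrix $\Psi$ is invertible and $\Psi^{-1}$ is completely-S. Further, there is a $T_0$ such that $y(T_0)=0$ for every continuous solution of
$$\Psi y(t)=\Psi y(0)-t\mathbf 1+I(t),\qquad y\ge0,\qquad |y(0)|\le1,\tag{7}$$
in which each $I_p$ is nondecreasing, starts at $0$, and increases only when $y_p=0$.

With a single bottleneck, (C2) is automatic.

**Theorem 4.1: (Bounds of polylogarithmic size for buffer priority policies).** *Fix the routing, the service rates and a buffer priority policy.*

*(i) Each program has at most $(cn^4)^L$ variables and constraints, where $c$ is absolute. If $B$ satisfies (2), then $\underline J_n\le J^*\le\overline J_n$ for every $n$, and both bounds converge to $J^*$ as $n\to\infty$.*

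*(ii) Assume (C1) and (C2). There are $\delta_0>0$, $n_0$ and $C$, independent of $\lambda$, such that the following holds for $\delta\le\delta_0$. Condition (2) is satisfied by $B=(2/\delta)^C$. For any $B$ satisfying (2),*
$$\overline J_n-\underline J_n\le e^{-n}\qquad\text{whenever }n\ge\max\big(n_0,\ln(B/\delta)\big).\tag{8}$$

*(iii) If, in addition, the fluid model is stable at every $\lambda<\lambda^*$, then (ii) holds for all $0<\rho<1$.*

**Proof of (i):** The partition has at most $2n^4+2$ singletons. Across each long interval, except possibly one at the midpoint, $s_k$ changes by a relative amount of at least $1/(2n^2)$. So there are $O(n^2\ln N)=O(n^3)$ long intervals, each contributing $O(n)$ coefficients per axis. This gives the size. Validity is Lemma 3.1.

For $n\ge2/\delta$ all cells are single points, so $(J^\pm,h^\pm)$ are feasible and the gap is at most $2Gp$. A cycle from $0$ that reaches $\partial$ costs at least $N^2/2$. The cycle cost is integrable, so $N^2p\to0$. □

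Parts (ii) and (iii) are proved in Section 7. The programs use neither $H$ nor the constants in (C1) and (C2).

With $B=(2/\delta)^C$, a gap $\epsilon\in(0,1)$ needs $n=O(\log\frac2{\delta\epsilon})$. For rational data the coefficients have bit length polynomial in $n$ and the input length. For a fixed line as in (ii), both programs can therefore be solved in time polynomial in $\log(1/\epsilon)$ and the bit length of $\lambda$.

## 5 Estimates near the critical load

Throughout Sections 5–7 we assume (C1) and (C2). We first convert (C1) into a drift condition. The proof is in Appendix A.2.

**Lemma 5.1.** *There are $\delta_0\in(0,1/2]$ and a Lipschitz function $U$ on $Z_+^L$ such that, for all $\delta\le\delta_0$,*
$$|x_H|\le U(x)\le C|x_H|,\qquad \mathcal AU(x)\le-1\ \text{ if }x_H\ne0.\tag{9}$$

From now on $\delta\le\delta_0$. Since $U$ has bounded increments, a Taylor expansion gives $\mathcal Ae^{aU}\le-ce^{aU}+C$ for a small $a>0$. Hence
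$$Ee^{aU(x(t))}\le(1-c)^te^{aU(x(0))}+C.\tag{10}$$

Next put $y=x_{\mathcal L}$. The vector of mean remaining workloads of the bottleneck stations has the form $\Psi y+\Psi'x_H$. Its $p$th component has drift $-\delta+1\{\sigma(\ell_p)\text{ is empty}\}$. Therefore
$$\Psi y(t)=\Psi y(0)-\delta t\mathbf 1+I(t)+M(t)-\Psi'\big(x_H(t)-x_H(0)\big).\tag{11}$$
Here $I$ counts idle steps, and $M$ is a martingale with bounded increments. After linear interpolation, $I_p$ increases only when $y_p\le1$.

We use the oscillation inequality of Williams [18, Theorem 5.1]. Let $R$ be completely-S. Suppose continuous paths satisfy $y=\chi+RI\ge0$ on an interval, where $I$ is nonnegative and nondecreasing and $I_p$ increases only when $y_p\le\eta$. Then $\mathrm{Osc}(y)+\mathrm{Osc}(I)\le C_R(\mathrm{Osc}(\chi)+\eta)$, where Osc denotes oscillation over the interval.

Applied to (11), this gives on every time interval of length $T$
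$$\mathrm{Osc}(y)+\mathrm{Osc}(I)\le C\big(1+\delta T+\mathrm{Osc}(M)+\max|x_H|\big).\tag{12}$$

**Lemma 5.2.** *There is a constant $A\ge 1$ with the following property. For each $r\ge A/\delta$ there is an integer $1\le t_r\le Ar/\delta$ such that, from any $|x(0)|\le r$, the event*
$$|x(t_r)|\le r/2,\qquad\max_{t\le t_r}|x(t)|\le Ar$$
*fails with probability at most $\min(1/2,\,Ce^{-c\delta r})$.*

**Proof:** By (9) and (10), there is $t_1=\lceil Cr\rceil$ with $Ee^{aU(x(t))}\le C$ for all $t\ge t_1$. Up to time $t_1$ we have $|x(t)|\le r':=r+t_1$. Put $t_r=t_1+\lceil T_0r'/\delta\rceil$.

Fix $\eta\in(0,1/4)$, and consider the event that, on $[t_1,t_r]$,
$$\max|x_H|\le\eta r,\qquad\mathrm{Osc}(M)\le\eta r.\tag{13}$$
By a union bound, the first inequality fails with probability at most $Ct_re^{-a\eta r}$, and $t_r\le Cr^2$. By Azuma's maximal inequality, the second fails with probability at most $Ce^{-c\eta^2\delta r}$. On (13), inequality (12) gives $\max|x|\le Cr$.

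We claim that (13) implies $|y(t_r)|\le r/4$ when $\eta$ is small and $r$ is large. Otherwise take violating paths with $\eta\to0$ and $r\to\infty$. Restart them at $t_1$, divide space by $r'$, and divide time by $r'/\delta$. By (12), the rescaled pairs $(y,I)$ are asymptotically equicontinuous. By (11), a uniform subsequential limit solves (7). Complementarity passes to the limit, because $I_p$ is constant while $y_p>1$. The limit has $y(T_0)\ne0$, contradicting (C2).

Fix such an $\eta$ and take $A$ large. □

For large $n$ we may apply Lemma 5.2 with $r=(N-1)/A$ to successive windows of length $t_r$, starting from the origin. The chain cannot reach $\partial$ unless some window fails. At most $\tau$ windows begin before $\tau$, so
$$p\le C(1+B)e^{-cn^3}.\tag{14}$$

## 6 Smoothness of the differential cost

Assume now that $n\ge\max(n_0,\ln(B/\delta))$, with $n_0$ large. Let $h$ be either of $h^\pm$. Since $B$ and $N$ are at most $C^n$,
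$$\|h\|_\infty+|J^\pm|+G\le C^n.\tag{15}$$

**Lemma 6.1.** *Let $\ell\in\mathcal L$, and let $\mathcal I$ be a long interval. Fix all coordinates other than $x_\ell$ in $\{0,\dots,N\}$, with $|x_H|\le n^2$. As a function of $x_\ell\in\mathcal I$, $h$ is within $(C/\sqrt n)^n$ of a polynomial of degree less than $n$.*

**Proof:** If one of the fixed coordinates equals $N$, then $h$ is constant. Assume otherwise. Let $g=\min\mathcal I$, and put
$$s=\min(g,N-g)\ge n^4,\qquad T=\lfloor s^2/n^4\rfloor\ge n^4 .$$
Then $|\mathcal I|\le s/n^2\le\sqrt{2T}$.

Let $x$ be the point with $x_\ell=g$. Let $X(t)$ start at $x$ and be driven by the same events as the real chain, but with buffer $\ell$ always treated as nonempty. Thus $X_\ell$ ranges over $Z$. The two chains agree until $X_\ell$ reaches zero.

*Step 1: a binomial component.* Consider the strings of events
$$w_+=(0,1,\dots,\ell-1),\qquad w_-=(\ell,\ell+1,\dots,L).$$
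From a state with $X_H=0$, every event in either string takes effect. Indeed, apart from the one customer being moved, all customers wait in buffers of lowest priority. So $w_+$ adds $e_\ell$ to the state and $w_-$ subtracts it.

Put $\mathsf a=w_+w_-w_+$ and $\mathsf b=w_-w_+$. Their net effects are $e_\ell$ and $0$. They begin with different events, and they make the coordinates other than $\ell$ pass through the same set of values.

Divide the event sequence into *moves*. From a state with $X_H\neq0$, a move is one event. From a state with $X_H=0$, read events until the string equals $\mathsf a$, equals $\mathsf b$, or is an initial segment of neither. A move has at most $2L+1$ events.

Call $\mathsf a$ and $\mathsf b$ *successes*. Each has probability at least $c$, since $\lambda\ge\lambda^*/2$. Let $\tau_m$ be the time at which the $m$th success is completed. Let $\zeta'$ be the first time a coordinate other than $\ell$ equals $N$.

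Let $\mathcal F$ record the sequence of moves with $\mathsf a$ and $\mathsf b$ replaced by one common symbol. The evolution of the other coordinates does not depend on $X_\ell$. Hence, given $\mathcal F$, the successes are independently of type $\mathsf a$ with a probability $\vartheta\in[c,1-c]$. The event $\{\tau_m<\zeta'\}$ belongs to $\mathcal F$, and on it
$$X(\tau_m)=X'+Se_\ell ,\tag{16}$$
where $X'$ is $\mathcal F$-measurable and $S$ is conditionally Binomial$(m,\vartheta)$.

*Step 2: many successes occur before the coordinate moves far.* Take $m=\lceil c_1T\rceil$, with $c_1$ a small constant. Let
$$\mathcal E=\{\,|X_\ell(t)-g|<s/2\text{ for all }t\le T,\ \text{ and }\tau_m\le T\,\}.$$
We show that $P(\mathcal E^c)\le Ce^{-n^2}$.

We have $U(x)\le Cn^2$ and $T\le C^n$. By (10) and Azuma's inequality, outside an event of probability $Ce^{-n^2}$ the real chain satisfies, on $[0,T]$,
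$$\max|x_H|\le Cn^2,\qquad \mathrm{Osc}(M)\le Cn\sqrt T .$$
Also $\delta T\le2s/n$, because $s\le2n^3/\delta$. So (12) bounds the displacement of $x_\ell$ by $Cs/n<s/2$. In particular the two chains agree up to time $T$.

Let $V$ be the number of times $t<T$ with $x_H(t)=0$. By (9),
$$0\le U(x(T))\le U(x)-T+CV+M'(T),$$
where $M'$ is a martingale with bounded increments. Hence $V\ge cT$, except with probability $e^{-cT}$. Moves have bounded length, so at least $cT$ moves starting with $X_H=0$ are completed by time $T$. Each succeeds with conditional probability at least $c$. For small $c_1$, a Chernoff bound gives $\tau_m\le T$, except with probability $Ce^{-cT}$. This proves the estimate.

*Step 3: polynomial approximation.* Let $\theta$ be the minimum of $T$, $\tau_m$, $\zeta'$ and the first time that $|X_\ell-g|\ge s/2$. For $0\le j<|\mathcal I|$, the chain started at $x+je_\ell$ equals $X+je_\ell$ up to time $\theta$, and lies in $\mathcal X$ before $\theta$. By (3),
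$$h(x+je_\ell)=E\sum_{t<\theta}\big(|X(t)|+j-J^\pm\big)+Eh\big(X(\theta)+je_\ell\big).$$
The first term is affine in $j$.

On $\mathcal E$ we have $\theta=\tau_m\wedge\zeta'$. Extend $h$ by zero outside its domain. The second term is then within $2\|h\|_\infty P(\mathcal E^c)$ of
$$\pm G\,P(\tau_m\ge\zeta')+f(j),\qquad f(j)=E\big[h(X(\tau_m)+je_\ell);\ \tau_m<\zeta'\big].$$

Let $\Delta$ be the forward difference. The Binomial$(m',\vartheta)$ mass function is unimodal with maximum at most $C/\sqrt{m'}$. Its first difference therefore has $\ell^1$ norm at most $C/\sqrt{m'}$. Split $S$ into $n$ independent binomials with at least $\lfloor m/n\rfloor$ trials each, and apply one difference to each. By (16),
$$\|\Delta^nf\|_\infty\le\|h\|_\infty\big(C\sqrt{n/m}\big)^n .$$
Newton's forward difference formula now gives, for $0\le j<|\mathcal I|$,
$$\Big|f(j)-\sum_{i<n}\binom ji\Delta^if(0)\Big|\le\binom jn\|\Delta^nf\|_\infty\le\|h\|_\infty\Big(\frac{C|\mathcal I|}{\sqrt{nm}}\Big)^n .$$
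Since $|\mathcal I|\le C\sqrt m$, the lemma follows from (15). □

## 7 Construction of feasible points

We need two facts about Bernstein coefficients on a cell or subcell.

*Products.* Let $f_1,\dots,f_n$ be multi-affine, that is, affine in each coordinate. Each coefficient of $\prod_rf_r$ is an average of products $\prod_rf_r(\xi_r)$ over tuples of vertices $\xi_r$, with weights that do not depend on the $f_r$. To see this, write $\prod_r f_r=E\prod_rf_r(\xi_r)$, where each coordinate $i$ of each $\xi_r$ is independently at its upper end with probability $t_i$. Then condition on the number of upper ends in each coordinate.

*Interpolation.* On an integer interval of length $D\ge n$, take $n+1$ nodes with spacing $\lfloor D/n\rfloor\ge D/(2n)$. By the product rule, the $j$th Lagrange polynomial has coefficients bounded by $(2n)^n/(j!(n-j)!)$. These bounds sum to $(4n)^n/n!\le11^n$. So interpolation in one coordinate has norm at most $11^n$. Also, the coefficients of a polynomial of degree at most $n$ in each coordinate are bounded by $11^{Ln}$ times its largest absolute value at lattice points.

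Lemma 6.1 gives no information when $|x_H|>n^2$. There we absorb the error with a high power of $U$. The next lemma, proved in Appendix A.3, adapts $U$ to the grid.

**Lemma 7.1.** *For large $n$ there is a function $\tilde U$ on $\{0,\dots,N\}^L$, multi-affine on each cell, whose one-step increments are bounded by a constant $C_1\ge1$. It satisfies $|x_H|\le\tilde U\le C|x_H|$, and $\mathcal A\tilde U(x)\le-1/2$ for $x\in\mathcal X$ with $x_H\ne0$.*

Put $u_0=4C_1^2n$ and $Y=(\tilde U+u_0)^n$. On each cell, $Y$ has degree at most $n$ in each coordinate, and $Y-u_0^n\succeq0$ by the product rule.

**Lemma 7.2.** *On every subcell of $\mathcal X$, the coefficients of $\mathcal AY$ are at most $(Cn)^n$. On subcells where $|x_H|\ge n^2$, they are at most $-\frac14n^{2n-2}$.*

**Proof:** By the product rule, each coefficient is an average of expressions
$$\sum_aq_a\Big[\prod_{r=1}^n(U_r+\Delta_{ar})-\prod_{r=1}^nU_r\Big],\tag{17}$$
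where $U_r=\tilde U(\xi_r)+u_0$ and $\Delta_{ar}=\tilde U(\xi_r+v_a)-\tilde U(\xi_r)$.

If $x_H=0$ on the subcell, then $U_r=u_0$, and (17) is at most $(u_0+C_1)^n$.

Otherwise $x_H\ne0$ at every vertex. Put $\Sigma=\sum_r1/U_r\le1/(4C_1^2)$. When $\sum|\varepsilon_r|\le1$, we have $\prod(1+\varepsilon_r)\le1+\sum\varepsilon_r+(\sum|\varepsilon_r|)^2$. So (17) is at most
$$\Big(-\frac\Sigma2+C_1^2\Sigma^2\Big)\prod_rU_r\le-\frac\Sigma4\prod_rU_r\le-\frac14\big(\min_rU_r\big)^{n-1}.$$
Finally use $\tilde U\ge|x_H|$. □

**Proof of Theorem 4.1 (ii):** The assertion about $B$ is proved in Appendix A.1. We prove (8).

On a cell or subcell, either $x_H$ is constant or $|x_H|\ge n^4$ throughout. On cells with $|x_H|\le n^2$, let $W_1$ be the tensor product interpolant of $h^+$ in the long coordinates, all of which belong to $\mathcal L$. On the other cells let $W_1=G$. Then $W_1(0)=0$, $W_1=G$ on $\partial$, and $\|W_1\|_\infty\le C^n$.

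Let $P_i$ denote interpolation in the $i$th long coordinate. Then
$$h^+-\Big(\prod_iP_i\Big)h^+=\sum_iP_1\cdots P_{i-1}(h^+-P_ih^+).$$
By Lemma 6.1 and $\|P_i\|\le11^n$, we get $|W_1-h^+|\le(C/\sqrt n)^n$ wherever $|x_H|\le n^2$.

Consider the residual $\mathcal AW_1+|x|-J^+$. By (3) and the interpolation bound, its coefficients have absolute value at most $(C/\sqrt n)^n$ on subcells with $|x_H|<n^2$. On all other subcells they have absolute value at most $C^n$.

Now take
$$W=W_1+n^{-3n/2}(Y-u_0^n).$$
By Lemma 7.2, the second term adds at most $(C/\sqrt n)^n$ to each coefficient of the residual. Where $|x_H|\ge n^2$, it adds at most $-\frac14n^{n/2-2}$, which outweighs $C^n$ for large $n$. Also $W(0)=0$, and $W-G\succeq0$ on the cells of $\partial$. Thus $W$ satisfies (5) with $J=J^++(C/\sqrt n)^n$.

For (6), start from $h^-$ and $-G$, and subtract the multiple of $Y-u_0^n$. This is feasible with $J=J^--(C/\sqrt n)^n$. By (3), (14) and (15),
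$$\overline J_n-\underline J_n\le C^ne^{-cn^3}+2(C/\sqrt n)^n\le e^{-n}\qquad\text{for }n\ge n_0 .\quad\square$$

**Proof of Theorem 4.1 (iii):** It remains to treat $\lambda\le(1-\delta_0)\lambda^*$. Apply Appendix A.2 with $H$ the set of all buffers, and cover $[0,(1-\delta_0)\lambda^*]$ by finitely many of the resulting neighborhoods. For each such $\lambda$ we get a Lipschitz $U$ with $|x|\le U\le C|x|$ and $\mathcal AU\le-1$ off the origin, with uniform constants.

Off the origin, $\mathcal A(U^2+CU)\le-|x|$, so (2) holds with a bounded $B$. Also $e^{aU}$ is a supermartingale there for small $a$, so $p\le Ce^{-aN}$. For $n\ge2/\delta_0$ all cells are points. The gap is then at most $2Gp\le C^ne^{-an^3}$, which gives (8). □

## 8 The FBFS and LBFS policies

The first buffer first served (FBFS) policy favors the lowest numbered nonempty buffer at each station. The last buffer first served (LBFS) policy favors the highest numbered one. The properties verified below are essentially known [11, 12, 13]. We include proofs because we need them in exactly the form (C1), (C2).

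**Theorem 8.1.** *For every re-entrant line under FBFS or LBFS, the conclusions of Theorem 4.1 (ii) hold for all $0<\rho<1$.*

**Proof:** Both fluid models are stable at every $\lambda<\lambda^*$ [19]. So it suffices to check (C1) and (C2).

A matrix with positive principal minors has an inverse with the same property, and such matrices are completely-S [20]. When $\Psi^{-1}$ is completely-S, the oscillation inequality makes solutions of (7) uniformly Lipschitz.

We argue at times when all derivatives exist, so that a vanishing coordinate has zero derivative. We empty buffers in finitely many stages. Contents grow at bounded rates, so the total time is bounded by a constant times the initial content of those buffers.

*FBFS, condition (C1).* Here $\mathcal L$ consists of the last visits to the bottlenecks. Suppose that, from some time on, $d_j=\lambda^*$ for all $j<i$. If $z_i=0$, then $d_i=\lambda^*$. If $z_i>0$, then
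$$d_i/\mu_i=1-\lambda^*\sum_{j<i,\ j\in\sigma(i)}1/\mu_j .$$
This gives $d_i=\lambda^*$ for $i\in\mathcal L$, and $d_i\ge\lambda^*+c$ for $i\in H$. In the second case buffer $i$ empties and stays empty. Induction on $i$ proves (C1).

*FBFS, condition (C2).* The matrix $\Psi$ is lower triangular with positive diagonal. If $y_q$ is the first positive coordinate in (7), then $\Psi_{qq}\dot y_q=-1$. So the coordinates empty in turn.

*LBFS, condition (C2).* Now $\mathcal L$ consists of the first visits to the bottlenecks. The matrix $\lambda^*\Psi$ has ones on and below the diagonal, and entries less than one above it. Each principal submatrix $Q$ has the same form. Subtracting adjacent columns gives $\det Q=\prod_p(1-Q_{p,p+1})>0$.

If $y_q$ is the last positive coordinate in (7), row $q$ gives $\frac d{dt}|y|=-\lambda^*$. This proves (C2).

*LBFS, condition (C1).* Put $\ell_0=0$ and $\ell_{k+1}=L+1$, and let $S_q=\{i:\ell_q<i<\ell_{q+1}\}$. We empty these segments in decreasing order of $q$. Suppose all later segments remain empty. Let $j$ be the last nonempty buffer in $S_q$, and write $e=\ell_{q+1}$.

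The flow is constant from one nonempty buffer to the next. Work upstream from the last nonempty buffer, using the priority condition. Each nonempty buffer after $j$ belongs to $\mathcal L$, and so has outflow exactly $\lambda^*$. Since $j\in H$, it then follows that $d_j\ge\lambda^*+c$.

If $q<k$, buffer $e$ must be nonempty. Otherwise every buffer of the bottleneck $\sigma(e)$ would carry flow at least $\lambda^*$, and buffer $e$ strictly more, which exceeds capacity. Thus
$$d_{e-1}\ge\lambda^*+c,\qquad d_i=\lambda^*\ \text{ for }i\ge e .$$

For $q=0$, the total content of $S_0$ therefore falls at rate at least $c$. For $q\ge1$, let $\sigma=\sigma(\ell_q)$ and $\gamma_i=\sum_{r<i,\ r\in\sigma}1/\mu_r$. This is positive for $i>\ell_q$. Summation by parts and the capacity constraint at $\sigma$ give
$$\frac d{dt}\sum_{i\in S_q}\gamma_iz_i=\sum_{r<e,\ r\in\sigma}\frac{d_r}{\mu_r}-\gamma_ed_{e-1}\le\gamma_e(\lambda^*-d_{e-1})\le-c\gamma_e .$$
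So $S_q$ empties and stays empty. □

**Example 8.2.** The line in Example 9.1 of [1] operates under LBFS. The functional bounds given there have leading terms $1.7222/(1-\rho)$ and $2.8333/(1-\rho)$. The upper one has a simple pole, so Lemma 3.2 (ii) converts it into a computable $B=\delta^{-C}$ for $\delta\le1/2$. By Theorem 8.1, programs of size polylogarithmic in $1/(\delta\epsilon)$ then reduce the gap from order $1/\delta$ to $\epsilon$. □

## 9 Concluding remarks

Under (C1) and (C2), the mean population of a fixed line can be bracketed to additive accuracy $\epsilon$ in heavy traffic by programs of polylogarithmic size. Three limitations remain.

- The size is exponential in $L$. The constants come from compactness arguments and may deteriorate when a further station is nearly a bottleneck.
- Both bounds need a valid $B$, whereas the lower bound of [1] needs no such input. In general we prove that a polynomial $B$ exists. We compute one only under Lemma 3.2 (ii).
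- A separate program is solved for each arrival rate, and we have not tested the programs numerically.

## Appendix A.1: The constant $B$

**Lemma A.1.** *Let $b\ge2$ and $B_0,a,r_0\ge1$. Suppose that:*

*(a) the expected cost accumulated before reaching $\{|x|\le b\}$ is at most $B_0|x|^2$;*

*(b) for each $r\in(r_0,b]$ there are $\lambda'\le\lambda^*$ and an integer $t\le ab^2$, with $(\lambda-\lambda')^2t\le a$, such that the chain with arrival rate $\lambda'$ goes from any $|x|\le r$ to $\{|x|\le r/2\}$ within $t$ steps with probability at least $1/2$.*

*If (b) is not vacuous, suppose also that $\lambda\ge\lambda^*/2$. Then (2) holds with $B=(B_0b)^C$, where $C$ is computable from $a$, $r_0$ and the service rates.*

**Proof:** Constants in this proof may depend on $a$ and $r_0$. Let $P$ and $P'$ be the laws of $t$ events at rates $\lambda$ and $\lambda'$. The null event has probability at least $1/2$, so
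$$E(dP'/dP)^2\le\big(1+(\lambda-\lambda')^2(2/\lambda^*+2)\big)^t\le e^{a(2/\lambda^*+2)} .$$
By Cauchy–Schwarz, the event in (b) has $P$-probability at least $c$.

Let $\mu_{\min}=\min_i\mu_i$. From $|x|\le r_0$, the origin is reached within $Lr_0$ steps with probability at least $\mu_{\min}^{Lr_0}$. Apply (b) at $r=b,b/2,\dots$ while $r>r_0$. From $|x|\le b$, the origin is then reached within $t^*=b^C$ steps with probability at least $b^{-C}$.

One attempt of length $t^*$, followed by a return to $\{|x|\le b\}$, has expected cost at most $t^*(b+t^*)+B_0(b+t^*)^2$. The expected number of attempts is at most $b^C$. Adding the initial cost from (a) proves the lemma. □

**Proof of Lemma 3.2:** Put $b=2\beta$. Then $\mathcal AW_0\le-|x|/2$ for $|x|>b$, so (a) holds with $B_0=8\beta$. For (i), take $r_0=b$, which makes (b) vacuous.

For (ii), take $r_0=4\beta_0/\delta_0$. Given $r$, use the load $1-\delta'$ with $\delta'=4\beta_0/r$. The corresponding $W_0$ is at most $r^3$ on $\{|x|\le r\}$, and has drift at most $-r/4$ on $\{|x|>r/2\}$. So $\{|x|\le r/2\}$ is reached in mean time at most $4r^2$. By Markov's inequality, (b) holds with $t=\lceil8r^2\rceil$ and $a=144\beta_0^2$. □

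**The constant $B$ in Theorem 4.1 (ii):** Take $b=A'\delta^{-1}\ln(2/\delta)$ with $A'$ large. For $r=|x(0)|\ge b$, Lemma 5.2 gives
$$E|x(t_r)|^2\le r^2/4+C(r+t_r)^2e^{-c\delta r}\le r^2/2 .$$
These $t_r$ steps cost at most $t_r(r+t_r)\le Cr^2/\delta^2$. Iterating gives (a) with $B_0=C/\delta^2$.

For (b), take $r_0=A/\delta_0$. If $r\ge A/\delta$, apply Lemma 5.2 with $\lambda'=\lambda$. If $r<A/\delta$, apply it at the load $1-A/r$. Then $t_r\le r^2$ and $|\lambda-\lambda'|\le A/r$. Lemma A.1 gives $B=(2/\delta)^C$. □

## Appendix A.2: Proof of Lemma 5.1

We prove a slightly more general statement. Let $H$ be any set of buffers whose complement consists of lowest priority buffers. Suppose that the property in (C1) holds for $H$ at some rate $\lambda'\le\lambda^*$. We construct a Lipschitz $U$ satisfying (9) for all $\lambda$ near $\lambda'$. If $H$ is empty, take $U=0$. Otherwise work at rate $\lambda'$.

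In a *disturbed path*, a controller may replace $x(t)$ by any state $x'(t)$ just before each transition, using only the past. Let $D(t)=\sum_{s<t}|x'(s)-x(s)|$.

We claim that there are $\eta>0$ and $r_0\ge1$ such that every disturbed path with $r=|x_H(0)|\ge r_0$ satisfies
$$E\big[\,|x_H(m)|;\ D(m)\le\eta r\,\big]\le r/4,\qquad m=\lceil Tr\rceil.\tag{18}$$
The argument is that of [21]. Suppose (18) fails along a sequence with $r\to\infty$ and $\eta\to0$. By Doob's inequality, the compensated arrival and completion counts stay within $r^{2/3}$ with probability tending to one. Also $|x_H(m)|=O(r)$ on the event in (18). Hence there are sample paths on which $D$ and these martingales are $o(r)$, while $|x_H(m)|\ge r/8$.

Divide time and space by $r$. A coordinate outside $H$ that starts above $T+2$ never vanishes. Its initial value can be lowered to $T+2$ without changing any allocation. The cumulative allocations are Lipschitz, so a subsequence converges uniformly. The limit is a fluid solution, since a buffer positive in the limit is nonempty in the prelimit. It has $|z_H(0)|=1$ and $z_H(T)\neq0$, a contradiction.

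Put $K=2(T+1)$ and $\kappa=K+\max\{K+1,\ K(T+2)/\eta\}$. Define
$$U_0(x)=\sup E_x[\nu-\kappa D(\nu)].$$
The supremum is over disturbed paths and bounded stopping times $\nu$ with $|x_H'(t)|\ge r_0$ for all $t<\nu$. Taking $\nu=0$ shows $U_0\ge0$.

We show that each expectation is at most $K|x_H|$, by induction on the bound for $\nu$. Assume $\nu\geq1$.

If $|x_H|<r_0$, the first disturbance has size $d\ge1$. The expectation is at most $1-\kappa d+K(|x_H|+d+1)\le K|x_H|$.

If $r=|x_H|\ge r_0$, leave the path undisturbed after $\nu$, and apply the induction hypothesis at time $m$. The expectation is at most
$$m+E\big[K|x_H(m)|-\kappa D(m)\big].$$
Since $|x_H(m)|\le(T+2)r+D(m)$, the bracket is nonpositive when $D(m)>\eta r$. By (18), the total is at most $(T+1)r+Kr/4\le Kr$.

Thus $U_0\le K|x_H|$. Changing the first disturbance shows that $U_0$ is $\kappa$-Lipschitz. Taking one undisturbed step shows that $\mathcal AU_0\le-1$ when $|x_H|\ge r_0$.

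It remains to treat $0<|x_H|<r_0$. Let $\omega(x)=\sum_{i\in H}\omega_ix_i$, where $\omega_i$ is the number of consecutive buffers of $H$ starting with $i$. When $x_H\neq0$, some buffer of $H$ is in service, and a completion there lowers $\omega$ by one. With $\alpha=1+2/\mu_{\min}$, it follows that
$$\mathcal A\alpha^{-\omega}\ge\big(\mu_{\min}(\alpha-1)-1\big)\alpha^{-\omega}=\alpha^{-\omega}\qquad\text{when }x_H\ne0 .$$
For large $C$, the function $U=2U_0+C(1-\alpha^{-\omega})$ therefore has drift at most $-2$ whenever $x_H\ne0$. It is Lipschitz and bounded by a multiple of $|x_H|$.

Being Lipschitz, $U$ has drift at most $-1$ on that set for all $\lambda$ near $\lambda'$. By optional stopping, $U$ is at least the mean time to reach $\{x_H=0\}$. That time is at least $|x_H|$. □

## Appendix A.3: Proof of Lemma 7.1

Let $\xi$ be uniform on $[0,1]$, and let $\nu_s$ be the law of $s(1+\xi/n)$. Define a probability kernel by $K(g,\cdot)=\nu_g$ at each breakpoint $g$, and by linear interpolation between breakpoints. We claim that, for every $1$-Lipschitz $f$ and every integer $0\le x<N$,
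$$\big|Kf(x+1)-K[f(\cdot+1)](x)\big|\le7/n.\tag{19}$$

If $x$ and $x+1$ are both breakpoints, use the same $\xi$ in both terms. The error is at most $1/n$.

Otherwise $g\le x<g'$ for consecutive breakpoints with $1\le g'-g\le g/n^2$. Then
$$Kf(x+1)-Kf(x)=\frac{\nu_{g'}f-\nu_gf}{g'-g},$$
which is within $1/n$ of the average of $\nu_sf'$ over $s\in[g,g']$. On the other hand, $K[f(\cdot+1)-f](x)$ is an average of $f'$ under the laws $\nu_g$ and $\nu_{g'}$, shifted by amounts in $[0,1]$.

All these laws are uniform on intervals that contain $[g'+1,\ g(1+1/n)]$ and have length at most $g'/n$. They therefore share a common part of mass at least $(1-2/n)/(1+n^{-2})\ge1-3/n$. The two averages differ by at most $6/n$, which proves (19).

Applying (19) at $x-1$ to $f((\cdot-1)^+)$ gives the same estimate for a downward step from $x\ge1$.

Extend $U$ multi-affinely to each unit cube. Put $\tilde U(x)=EU(Z)$, where the $Z_i$ are independent with laws $K(x_i,\cdot)$. This function is multi-affine on each cell. Since $EZ_i=(1+\frac1{2n})x_i$, it satisfies $|x_H|\le\tilde U\le C|x_H|$.

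For each transition possible at $x$, apply (19) in the one or two coordinates that change. This gives
$$\tilde U(x+v_a)=EU(Z+v_a)+O(1/n).$$
In particular the increments of $\tilde U$ are bounded.

The vector $Z$ has the same zero coordinates as $x$, and its other coordinates are at least one. So $\sum_aq_a(x)[U(Z+v_a)-U(Z)]$ is a convex combination of values of $\mathcal AU$ at lattice points with the same support as $x$. If $x_H\neq0$, it follows that $\mathcal A\tilde U(x)\le-1+C/n\le-1/2$ for large $n$. □
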